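# Sharp Constants for the Total Variation of Distributional Graph Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ji, Lee, Zhao, Tay and Yang compare the coupling-based total variation of a distributional graph signal with a computable $\ell^1$ proxy. Their constant is the vertex cover number $\tau$ of the graph. The Kleinberg–Tardos coupling reduces it to $2$. We determine when the structure of the graph permits a constant below $2$, and estimate the possible saving. The optimal constant is $2-1/\tau$ for vertex cover number $\tau$, and $2-2/n$ for $n$ nodes. For treedepth $k$, it is $2-2^{-\Theta(k^2)}$. A subgraph-closed class admits a uniform constant below $2$ if and only if its cycles have bounded length. Each upper bound holds on all edges simultaneously and for any number of labels.

## I. Introduction

We study the smoothness of a family of label distributions on the nodes of a graph, such as the softmax output of a graph neural network. In [1], smoothness is measured by the smallest expected number of edges whose ends receive different labels, over all joint laws with the given marginals. This is a multi-marginal transport problem, so edgewise proxies are used in practice. The main theorem of [1] controls the resulting loss by a constant $c_1$. Its proof gives $c_1=\tau$, the vertex cover number, which can be as large as $n-1$.

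A better constant follows from work on correlated sampling. Kleinberg and Tardos [2] couple any family of distributions so that each pair disagrees with probability at most twice its total variation distance; see also [3], [4], [5]. This gives $c_1=2$, which cannot be reduced uniformly over all graphs [5], [6]. For a label set $\mathbb S$, Li and Anantharam [7] obtain $\min\{2,(|\mathbb S|+1)/3\}$. To our knowledge, $2$ is the best available bound for general graphs with an unrestricted number of labels. It is, for instance, the bound used in recent work on coordination in networks [8].

In this paper, we show how the best constant depends on the graph. We find its exact worst-case value for each $\tau$ and each $n$. We then show that long cycles are the only obstruction to an edgewise constant bounded away from $2$. The proof localizes the coupling along an elimination tree, and a matching construction shows that the resulting dependence on treedepth is optimal up to a constant in the exponent.

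Section II contains the definitions and a motivating example. Section III states and discusses the results, and Section IV concludes. The proofs are collected in the Appendix.

## II. Distributional graph signals

In this section, we recall the quantities compared in [1] and define the constants to be studied.

### A. Preliminaries and total variation

Throughout, $G=(V,E)$ is a finite connected simple graph with $n\ge2$ nodes, and $\mathbb S$ is a finite set of labels. Let $\mathscr N=(\mu_v)_{v\in V}$ be probability distributions on $\mathbb S$, and put
$$d(u,v)=\tfrac12\|\mu_u-\mu_v\|_1 .$$
A *coupling* of $\mathscr N$ is a random vector $(X_v)_{v\in V}$ with $X_v\sim\mu_v$. Every coupling satisfies $\mathbb P(X_u\ne X_v)\ge d(u,v)$.

**Definition 1** ([1]). With the minimum taken over couplings, set
$$\mathcal T_G=\min\sum_{uv\in E}\mathbb P(X_u\ne X_v),\qquad
\mathcal T_{G,1}=2\sum_{uv\in E}d(u,v),\qquad
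\mathcal T_{G,2}=\sum_{uv\in E}\|\mu_u-\mu_v\|_2^2 .$$
Let $\mathcal T_G^c$ be the minimum of $\sum_i\mathcal T_{T_i}$ over families of spanning trees $T_i$ that cover $E$.

The main theorem of [1] reads
$$\mathcal T_{G,2}\le\mathcal T_{G,1}\le2\min(\mathcal T_G^c,\mathcal T_G)\le c_1\mathcal T_{G,1}\le c_2\mathcal T_{G,2}^{1/2}.\tag{1}$$
The first two inequalities hold edge by edge. Cauchy–Schwarz over the $|\mathbb S||E|$ summands gives the last with $c_2=c_1\sqrt{|\mathbb S||E|}$. (The factor $n$ in the corresponding step of [1] should be $|E|$.) The substance of (1) is therefore the value of $c_1$.

**Definition 2.** Let $c_1^*(G)$ be the least $c_1$ for which the third inequality of (1) holds for all $\mathbb S$ and $\mathscr N$. Let $\kappa(G)$ be the least $\kappa$ such that, for all $\mathbb S$ and $\mathscr N$, some coupling satisfies
$$\mathbb P(X_u\ne X_v)\le\kappa\,d(u,v)\quad\text{for every }uv\in E.$$

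Summing over the edges gives $c_1^*(G)\le\kappa(G)$. A bound on $\kappa$ also applies to weighted graphs, and it controls $\mathcal T_G$ itself without the minimum in (1).

### B. Signals on cycles

The *circumference* $L$ of $G$ is the length of a longest cycle. We set $L=2$ for trees. The following marginals are used on complete graphs in [5], [6]. A cycle already suffices for the same ratio.

**Example 1.** Let $C$ be a cycle of length $L$ in $G$, and let $\mathbb S=V(C)$. For $v\in V(C)$, take $\mu_v$ uniform on $\mathbb S\setminus\{v\}$. The other marginals are arbitrary. Each edge of $C$ has $d=1/(L-1)$. Almost surely the labels on $C$ are not all equal, so at least two of its edges disagree. Hence
$$\kappa(G)\ge2-2/L.\tag{2}$$
This also holds trivially for trees.

If $G=C$, then each spanning tree $T$ has $\mathcal T_T\ge1$, and a cover needs at least two trees. Thus both $\mathcal T_G$ and $\mathcal T_G^c$ are at least $2$, and $c_1^*(C)\ge2-2/L$.

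## III. Sharp comparison of total variations

In this section, we bound the constant first by the size of a vertex cover, and then by parameters that allow arbitrarily large vertex covers.

### A. Vertex covers and the number of nodes

The *fractional vertex cover number* $\tau^*$ is the minimum of $\sum_v y_v$ over $y\ge0$ with $y_u+y_v\ge1$ for every edge $uv$. It satisfies $\tau^*\le\min(\tau,n/2)$.

**Theorem 1.** *Every graph satisfies $\kappa(G)\le2-1/\tau^*$. Consequently, (1) holds with*
$$c_1=2-\frac1{\tau^*}\le\min\Big(2-\frac1\tau,\ 2-\frac2n\Big).$$
*The maximum of $c_1^*(G)$ is exactly $2-1/\tau$ over graphs with vertex cover number $\tau$, and exactly $2-2/n$ over graphs with $n$ nodes.*

In particular, any $n$ distributions on a finite set can be coupled so that every pair disagrees with probability at most $2-2/n$ times its total variation distance.

### B. Circumference and treedepth

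An *elimination tree* of $G$ is a rooted tree on $V$ in which each edge of $G$ joins an ancestor and a descendant. The root has level $1$. The *treedepth* of $G$ is the least number of levels in such a tree.

**Theorem 2.**

*(a) If $G$ has circumference $L$ and treedepth $k$, then*
$$2-\frac2L\ \le\ \kappa(G)\ \le\ 2-\max\Big\{(3L^2)^{-2L},\ 2^{-2k^2-4k}\Big\}.$$

*(b) There is an absolute constant $a>0$ with the following properties. For every sufficiently large $k$, some graph of treedepth at most $k$ has $c_1^*\ge2-2^{-ak^2}$. For every sufficiently large $L$, some graph of circumference at most $L$ has $c_1^*\ge2-2^{-aL}$.*

Theorem 2 and Example 1 immediately give the following.

**Corollary 1.** *The best constant $c_1$ valid for all graphs of treedepth at most $k$ is $2-2^{-\Theta(k^2)}$. For a class closed under taking connected subgraphs, a single constant $c_1<2$ is valid throughout the class if and only if the class has bounded circumference.*

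### C. Further discussions

The constant $\kappa$ is the maximum of its values on the blocks of the graph (Lemma 2). Hence Theorem 1 and (2) give the exact value $\kappa(G)=2-2/L$ whenever every block has $2\tau^*\le L$. This covers all Hamiltonian, outerplanar and complete bipartite graphs. One might expect the same formula for every graph. Theorem 2(b) rules this out, since the saving over $2$ can be exponentially small in $L$.

*Relation to earlier methods.* Our starting point is the shared rejection sampler of [2], [3], [4]. Coupling all variables maximally to one anchor is also an established idea [5], [9]. In [5], a random anchor is used to bound the sum over all pairs. The additional fact we need is Lemma 1: with shared residual sampling, anchoring retains the factor $2$ for each individual pair, and improves it for pairs at unequal distances from the anchor. The edge refinement in our lower bound is modeled on the recursive $K_{2,m}$ graphs used for $L_1$ distortion in [10].

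## IV. Conclusion

We have found the optimal constant in (1) as a function of the vertex cover number and of the number of nodes. We have also determined its order in terms of treedepth, and characterized the subgraph-closed classes on which it stays away from $2$. For circumference $L$, the worst-case saving lies between $2^{-O(L\log L)}$ and $2^{-\Omega(L)}$. We do not close this logarithmic gap in the exponent.

## Appendix: Proofs of theoretical results

We first analyze an anchored coupling and prove Theorem 1. We then prove a more general estimate that implies Theorem 2(a), and finally construct the graphs for Theorem 2(b).

### A. Anchored couplings

For upper bounds on $\kappa$, we may assume that the marginals are pairwise distinct, so that $d$ is a metric on $V$. Indeed, we can perturb the marginals, adding a label if necessary, and take a convergent subsequence of the resulting joint laws.

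Give $\Omega=\mathbb S\times(0,1]$ the product of counting and Lebesgue measure, denoted by $|\cdot|$. Put $A_v=\{(s,t):t\le\mu_v(s)\}$. Then $|A_v|=1$ and $|A_u\setminus A_v|=d(u,v)$. The first coordinate of a uniform point of $A_v$ has law $\mu_v$. It therefore suffices to couple uniform points of these sets.

Take an infinite sequence of independent uniform points of $\Omega$. For $|A|>0$, let $F(A)$ be the first point in $A$. It is uniform on $A$. Considering the first point in $A\cup B$ shows that
$$\mathbb P\big(F(A)\ne F(B)\big)=|A\triangle B|/|A\cup B|.\tag{3}$$
Thus $Z_v=F(A_v)$ satisfies $\mathbb P(Z_u\ne Z_v)\le2d(u,v)$. This is the coupling of [2].

For an anchor $r\in V$ and distinct nodes $u,v$, define
$$Z_v^r=\begin{cases}Z_r,&Z_r\in A_v,\\ F(A_v\setminus A_r),&Z_r\notin A_v,\end{cases}
\qquad
J_r(uv)=\frac{|d(r,u)-d(r,v)|}{\max\{d(r,u),d(r,v)\}}.$$

**Lemma 1.** *The point $Z_v^r$ is uniform on $A_v$, and*
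$$\mathbb P(Z_v^r\ne Z_v)\le2d(r,v),\qquad
\mathbb P(Z_u^r\ne Z_v^r)\le\big(2-J_r(uv)\big)d(u,v).$$

*Proof.* Write $B_v=A_v\setminus A_r$ and $C_v=A_r\setminus A_v$. Both have measure $d(r,v)$. The point $Z_r$ is independent of the subsequence of points outside $A_r$, and hence of the family $(F(B_v))_{v\ne r}$. It follows that $Z_v^r$ has density $1$ on $A_v\cap A_r$ and on $B_v$.

If the first point in $A_r\cup A_v$ lies in $A_r\cap A_v$, then $Z_v^r=Z_v$. This proves the first inequality.

For the second, set $b=|B_u\triangle B_v|$, $c=|C_u\triangle C_v|$ and $N=|B_u\cup B_v|>0$. Then $b+c=2d(u,v)$, and
$$N=\frac{d(r,u)+d(r,v)+b}{2},\qquad
|C_u\cap C_v|=\frac{d(r,u)+d(r,v)-c}{2}=N-d(u,v).$$
A disagreement requires either $Z_r\in C_u\triangle C_v$, or both $Z_r\in C_u\cap C_v$ and $F(B_u)\ne F(B_v)$. By independence and (3),
$$\mathbb P(Z_u^r\ne Z_v^r)\le c+\big(N-d(u,v)\big)\frac bN=\Big(2-\frac bN\Big)d(u,v).$$
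Finally,
$$\frac bN=1-\frac{|B_u\cap B_v|}{|B_u\cup B_v|}\ge1-\frac{\min(|B_u|,|B_v|)}{\max(|B_u|,|B_v|)}=J_r(uv).\qquad\square$$

*Proof of Theorem 1.* Let $y$ be an optimal fractional vertex cover. Independently of the sequence, choose $r$ with probability $y_r/\tau^*$, and use $(Z_v^r)_v$. We have $J_r(uv)\ge0$ always, and $J_r(uv)=1$ for $r\in\{u,v\}$. Hence $\mathbb E J_r(uv)\ge1/\tau^*$ on every edge, and Lemma 1 gives the upper bound.

By Example 1, equality holds for the cycle of length $n$, and for the cycle of length $2\tau$, whose vertex cover number is $\tau$. A single edge covers the cases $n=2$ and $\tau=1$. $\square$

Recall that a *block* is a bridge or a maximal $2$-connected subgraph.

**Lemma 2.** *The constant $\kappa(G)$ is the maximum of $\kappa(B)$ over the blocks $B$ of $G$.*

*Proof.* Restricting couplings gives $\kappa(B)\le\kappa(G)$. Conversely, choose a coupling on each block. Order the blocks so that each one after the first meets the union of its predecessors in exactly one node. Sample each block from its coupling, conditionally on the label at that node. Every block then has its chosen joint law. $\square$

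### B. Localization along an elimination tree

One anchor may give a saving on only a small fraction of the edges. We therefore use many anchors at once, on disjoint clusters. Edges leaving a cluster incur a loss. We choose the clusters so that each such edge receives a saving at an earlier level.

**Theorem 3.** *If $G$ has treedepth $k$ and each path in $G$ has at most $\ell$ nodes, then $\kappa(G)\le2-(3\ell)^{-2k}$.*

*Proof.* **Step 1: the clusters.** For $a\in V$ and $R>0$, retain the edges $xy$ of $G$ with $|d(a,x)-d(a,y)|\le R/(3\ell)$. Let $W_a(R)$ be the node set of the component of $a$ in this subgraph. It is nondecreasing in $R$. Summing along a path gives
$$d(a,u)\le\frac{(\ell-1)R}{3\ell}\le\frac R3\qquad\text{for }u\in W_a(R).\tag{4}$$
Suppose that an edge $uv$ has $u\in W_a(R)$ and $v\notin W_a(R)$. Then $x=|d(a,u)-d(a,v)|$ exceeds $R/(3\ell)$. By (4), both $d(a,u)$ and $d(a,v)$ are at most $\ell x$. Since $x\le d(u,v)$, we obtain
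$$J_a(uv)\ge1/\ell,\qquad R+d(a,v)\le4\ell\,d(u,v).\tag{5}$$

Fix an elimination tree with $k$ levels. Write $a\prec r$ if $a$ is a proper ancestor of $r$, and let $D_r$ consist of $r$ and its descendants. Define the cluster
$$U_r=D_r\setminus\bigcup_{a\prec r}W_a\big(d(a,r)\big).$$
Its level is the level of $r$. By (4), $r\in U_r$. An edge *crosses* a cluster if exactly one of its ends belongs to the cluster.

A neighbor $u$ of a node of $D_r$ either lies in $D_r$ or satisfies $u\prec r$. Taking $a=u$ in the latter case, we see that such a neighbor satisfies
$$u\notin U_r\ \Longrightarrow\ u\in W_a\big(d(a,r)\big)\text{ for some }a\prec r.\tag{6}$$
In particular, if an edge $uv$ has $v\in U_r$ and $u\notin U_r$, then (5) applies with $R=d(a,r)$. The triangle inequality gives
$$d(r,v)\le4\ell\,d(u,v).\tag{7}$$

**Step 2: a saving precedes every loss.** We claim that for each edge $uv$ there is a node $a$, at some level $i$, such that

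- $u,v\in U_a$ and $J_a(uv)\ge1/\ell$;
- $uv$ crosses no cluster of level at most $i$.

If $uv$ crosses no cluster, take $a=u$. Otherwise, choose a crossed cluster $U_r$ of least level, and name the ends so that $v\in U_r$. Choose $a$ of least level in (6). Then $J_a(uv)\ge1/\ell$ by (5). The second assertion holds by the choice of $r$. It remains to show that $u\in U_a$, because the second assertion then gives $v\in U_a$.

Suppose that $u\notin U_a$. As $v\in D_a$, we may apply (6) with $a$ in place of $r$. This gives $b\prec a$ with $u\in W_b(d(b,a))$. By the choice of $a$, we have $u\notin W_b(d(b,r))$. Monotonicity forces $d(b,r)<d(b,a)$, and so $d(a,r)<2d(a,b)$. Now (4) yields
$$d(a,b)\le d(a,u)+d(b,u)\le\tfrac13d(a,r)+\tfrac13d(a,b)<d(a,b).$$
This contradiction proves the claim.

**Step 3: mixing the levels.** Clusters of the same level are disjoint, and no edge joins two of them. For $j\ge1$, define the $j$-th coupling by assigning $Z_v^r$ to $v$ if $v$ lies in a cluster $U_r$ of level $j$, and $Z_v$ otherwise. For $j>k$ there are no clusters. The clusters are deterministic, so all marginals are correct.

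By Lemma 1, an edge that crosses no cluster of level $j$ disagrees with probability at most $2d(u,v)$. For an edge crossing $U_r$ with $v\in U_r$, Lemma 1 and (7) give
$$\mathbb P(Z_v^r\ne Z_u)\le2d(r,v)+2d(u,v)\le(2+8\ell)d(u,v).$$

Set $\beta=(3\ell)^{-2}$, and use the $j$-th coupling with probability $(1-\beta)\beta^{j-1}$. Fix an edge, and let $i\le k$ be its level from Step 2. Its ratio of disagreement probability to distance is at most $2$ for $j<i$, at most $2-1/\ell$ for $j=i$, and at most $2+8\ell$ for $j>i$. In the mixture,
$$2-\frac{\mathbb P(X_u\ne X_v)}{d(u,v)}\ \ge\ \frac{(1-\beta)\beta^{i-1}}{\ell}-8\ell\beta^i=\Big(\ell-\frac1\ell\Big)\beta^i\ \ge\ \beta^k,$$
where we used $\ell\ge2$. $\square$

*Proof of Theorem 2(a).* The lower bound is (2). A path in a graph of treedepth $k$ has at most $2^k-1$ nodes, as follows by induction on deleting its highest node in an elimination tree. Theorem 3 thus gives $\kappa(G)\le2-2^{-2k^2-4k}$.

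For the other bound, we use two published facts. A $2$-connected graph of circumference at most $L$ has treedepth at most $L$ [11, Theorem 2]. Each of its paths has at most $\lceil L^2/2\rceil\le L^2$ nodes [12]. Hence each $2$-connected block has $\kappa\le2-(3L^2)^{-2L}$ by Theorem 3. Bridges have $\kappa=1$, and Lemma 2 completes the proof. $\square$

### C. Graphs with a small saving

Until the final step, each $\mu_v$ is uniform on a set $S_v$, all these sets have the same size, and adjacent nodes have different sets. Given a coupling and an edge $uv$, put
$$p(uv)=\frac{\mathbb P(X_u\notin S_v,\ X_v\notin S_u)}{d(u,v)},\qquad
q(uv)=\frac{\mathbb P(X_u\ne X_v,\ \{X_u,X_v\}\subseteq S_u\cap S_v)}{d(u,v)}.$$
We call the events in the numerators the *$p$-event* and the *$q$-event*. Since $\mathbb P(X_u\notin S_v)=\mathbb P(X_v\notin S_u)=d(u,v)$, inclusion–exclusion shows that the saving on the edge is
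$$g(uv):=2-\frac{\mathbb P(X_u\ne X_v)}{d(u,v)}=p(uv)-q(uv)\le1.\tag{8}$$

The construction has two parts. The first forces $q$ to be much smaller than $g$ on selected edges. The second bounds the saving on a new edge by the values of $q$ on selected edges.

To *refine* an edge $uv$, split $S_u\setminus S_v$ into equal halves $P_1,P_2$, and split $S_v\setminus S_u$ into equal halves $Q_1,Q_2$. Keep $uv$, and add four nodes $w$, each adjacent to $u$ and $v$, with supports
$$S_w=(S_u\cap S_v)\cup P_i\cup Q_j,\qquad i,j\in\{1,2\}.$$
Each of the eight new edges has distance $d(u,v)/2$. A *refinement of depth $h$* consists of $h$ rounds. The first refines $uv$, and each later round refines all edges created in the preceding one. This is possible when $2^h$ divides $|S_u\setminus S_v|$.

Fix $h\ge7$ and set $\eta=(3/4)^h$, so that $3\eta\le1/2$.

**Lemma 3.** *Suppose that $uv$ is refined to depth $h$ and that $g\ge0$ on all edges. Then $q(uv)\le\frac32\eta\,g(uv)$.*

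*Proof.* Consider one refinement, and let $\bar g,\bar q$ be the averages over its eight new edges. If $uv$ disagrees, then at least one edge of each path $u,w,v$ disagrees. On the $p$-event, one of the four sets $S_w$ contains neither $X_u$ nor $X_v$, and both edges of that path disagree. Averaging over $w$ and using (8), we get
$$\bar g\le g(uv)-\tfrac14p(uv)=\tfrac34g(uv)-\tfrac14q(uv).$$

Next suppose that the $q$-event of $uv$ occurs, and fix $w$. If $X_w\in S_u\setminus S_v$, the $q$-event of $uw$ occurs. If $X_w\in S_v\setminus S_u$, that of $wv$ occurs. Otherwise, $X_w$ lies in $S_u\cap S_v$ and differs from $X_u$ or $X_v$, so again one of these events occurs. Therefore $\bar q\ge q(uv)$.

Let $g_i,q_i$ be the averages over the edges created in round $i$, with $g_0=g(uv)$ and $q_0=q(uv)$. The two estimates give $q_i\ge q_0$ and $g_{i+1}+q_0\le\frac34(g_i+q_0)$. Hence
$$q_0\le g_h+q_0\le\eta(g_0+q_0).$$
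The lemma follows because $\eta\le1/3$. $\square$

Let $m\ge1$, and let $M\ge4$ be even. Partition the label set into $M$ groups, each of size $2^h$. A node of *type* $i$ has as support the complement of the $i$-th group. For such a node $v$, write $N_v$ for its missing group. Nodes of different types are at distance $\delta=1/(M-1)$. We build a graph $H$ as follows.

1. Start with an edge whose ends have different types. It is the *rung* of generation $0$.
2. For each rung $st$ of generation $i<m$, divide the $M-2$ types other than those of $s,t$ into pairs. For each pair, add two new nodes $u,v$ of those types. Add the *child rung* $uv$, of generation $i+1$, and the four *cross edges* $su,tu,sv,tv$.
3. Refine every cross edge to depth $h$.

**Lemma 4.** *If $g\ge0$ on all edges of $H$, then each rung $st$ of generation less than $m$ has a child $uv$ with*
$$g(uv)\le3\eta\,g(st)+\frac6{M-2}.$$

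*Proof.* For each end $u$ of a child of $st$, set
$$\varepsilon_u=\mathbb P(X_s\in N_u,\ X_s\ne X_t)/\delta,\qquad E_u=\{X_s=X_t\in N_u\}.$$
Then $\mathbb P(E_u)=(1-\varepsilon_u)\delta$. The groups $N_u$ are disjoint, so $\sum_u\varepsilon_u\le2-g(st)\le2$. Choose a child $uv$ with $\varepsilon:=\varepsilon_u+\varepsilon_v\le4/(M-2)$.

On $E_u$, both $su$ and $tu$ disagree, while $st$ agrees. If $st$ disagrees, then so does at least one of $su,tu$. Thus
$$\mathbb P(X_s\ne X_u)+\mathbb P(X_t\ne X_u)\ge\mathbb P(X_s\ne X_t)+2\mathbb P(E_u).$$
Equivalently, $g(su)+g(tu)\le g(st)+2\varepsilon_u$. The same holds for $v$, and Lemma 3 gives
$$Q:=q(su)+q(tu)+q(sv)+q(tv)\le3\eta\big(g(st)+\varepsilon\big).\tag{9}$$

On $E_v$, the common label of $s,t$ belongs to $S_s\cap S_t\cap S_u$. If also $X_u\notin N_v$, then $X_u$ differs from this label. Since $S_s\cup S_t=\mathbb S$, the $q$-event of $su$ or of $tu$ then occurs. Consequently,
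$$\mathbb P(E_v\cap\{X_u\in N_v\})\ge\big(1-\varepsilon_v-q(su)-q(tu)\big)\delta.$$
As $\mathbb P(X_u\in N_v)=\delta$, it follows that
$$\mathbb P(\{X_u\in N_v\}\setminus E_v)\le\big(\varepsilon_v+q(su)+q(tu)\big)\delta.$$
The same estimate holds with $u$ and $v$ exchanged.

The $p$-event of $uv$ is $\{X_u\in N_v,\ X_v\in N_u\}$. Since $E_u$ and $E_v$ are disjoint, it is contained in the union of the two events just bounded. Using (9), we conclude that
$$g(uv)\le p(uv)\le\varepsilon+Q\le3\eta\,g(st)+\tfrac32\varepsilon.\qquad\square$$

**Lemma 5.** *The graph $H$ has treedepth at most $2m+h+2$ and circumference at most $m2^{h+4}$.*

*Proof.* Insert the nodes in order of construction, making each node after the first a child of its deepest earlier neighbor. Its earlier neighbors form a clique, so by induction they lie on one root path. This gives an elimination tree. Rungs use at most $2m+2$ levels, and refinements add at most $h$.

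For an edge $xy$, let the *piece* $H_{xy}$ consist of $xy$ and everything built recursively on it. It meets the rest of $H$ only at its terminals $x,y$. Apart from the edge $xy$, it consists of branches that share only these terminals. Each branch is a two-edge path or a copy of $K_4-xy$, with each edge replaced by its own piece.

If $xy$ is not a rung, an $x$–$y$ path in $H_{xy}$ has at most $2^h$ edges. If $xy$ is a rung, such a path uses at most two cross-edge pieces and one child-rung piece. By induction, a path between the terminals of any piece has at most $P=1+m2^{h+1}$ edges.

Given a cycle, take a minimal piece containing it. Either the cycle consists of two paths between the terminals of that piece, or it lies in one branch. In the latter case, it consists of at most four paths between terminals of smaller pieces. Its length is therefore at most $4P\le m2^{h+4}$. $\square$

*Proof of Theorem 2(b).* Put $\gamma=2(3\eta)^m\le1$, and choose $M$ with $12/(M-2)<(3\eta)^m$. If a coupling on $H$ has $g\ge0$ everywhere, then (8) and $m$ applications of Lemma 4 give a rung with
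$$g\le(3\eta)^m+\frac{12}{M-2}<\gamma.$$
Thus every coupling has an edge with $g<\gamma$.

We now pass to the unweighted inequality (1). Write $d_e=d(u,v)$ for $e=uv$. The vectors of edge disagreement probabilities of couplings form a compact convex set. This set is disjoint from the closed convex set $\{x:x_e\le(2-\gamma)d_e\text{ for all }e\}$. Strict separation gives weights $w_e\ge0$ with
$$\min_{\text{couplings}}\ \sum_{e=uv}w_e\,\mathbb P(X_u\ne X_v)>(2-\gamma)D,\qquad D=\sum_ew_ed_e.\tag{10}$$
After perturbing and rescaling, we may take the weights to be positive integers.

Form $G$ by replacing each edge $e=uv$ of $H$ with $w_e$ internally disjoint paths of length two. Give each middle node the marginal $(\mu_u+\mu_v)/2$. Also add six nodes that form a $K_7$ with one old node, and give them the marginal of that node. Then $\mathcal T_{G,1}=2D$. By (10) and the triangle inequality, $\mathcal T_G>(2-\gamma)D$.

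Every spanning tree $T$ of $G$ contains an edge at each middle node, so $\mathcal T_T\ge D/2$. Covering the $21$ edges of $K_7$ requires at least four trees. Hence $\mathcal T_G^c\ge2D$, and
$$c_1^*(G)\ge2-\gamma=2-2\big(3(3/4)^h\big)^m.\tag{11}$$

The added nodes require at most six further levels in an elimination tree. A cycle of $G$ either lies in the $K_7$, or has length four, or corresponds to a cycle of $H$ of half its length. By Lemma 5, $G$ has treedepth at most $2m+h+8$ and circumference at most $m2^{h+5}$.

For treedepth $k\ge29$, take $m=h=\lfloor(k-8)/3\rfloor$. Then (11) gives $c_1^*\ge2-2^{-\Omega(k^2)}$. For circumference $L\ge2^{12}$, take $h=7$ and $m=\lfloor L/2^{12}\rfloor$. Then (11) gives $c_1^*\ge2-2^{1-m}$. $\square$
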